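# Unconditional stability of parallel BUG integrators for self-adjoint dissipative problems: matrices versus tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parallel basis-update & Galerkin (BUG) integrators are stable for every step size when their substeps are solved exactly or implicitly. The answer depends on the order of the tensor. For linear self-adjoint dissipative matrix equations, the norm never increases, whatever the step size, rank and pre-augmentation. This holds for exact substeps and for three standard implicit methods. With implicit Euler substeps, unconditional norm bounds also hold for convex gradient flows and for linear matrix equations with sector angle at most $\pi/3$. This angle is sharp for the first-order integrator. In contrast, on every tree with at least three leaves there is an autonomous linear self-adjoint dissipative problem on which the first- and second-order parallel integrators with exact substeps grow at least like $1.07^n$, for all large step sizes and suitable initial data. For Kronecker sums, the Tucker integrator with exact substeps remains stable. Finally, one additional Galerkin step of dimension at most two restores stability on every tree and retains a third-order local error bound.

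## 1 Introduction

In this work, we study the stability of low-rank time integrators for stiff tensor evolution equations

$$
\dot A(t)=F(t,A(t)),\qquad A(t_0)=A_0\in\mathbb C^{n_1\times\dots\times n_d}. \tag{1}
$$

Dynamical low-rank approximation [2] evolves the solution of (1) as a factorized matrix, Tucker tensor or tree tensor network. Basis-update & Galerkin (BUG) integrators do so with error bounds that are independent of small singular values. The augmented BUG integrators [3, 4] end with a single Galerkin step in a space that contains the old solution. If this step is solved exactly, they inherit any decay of the norm from (1).

Parallel BUG integrators instead solve several Galerkin problems simultaneously and combine one piece of each solution. For matrices, they exist of first order [5], second order [6] and arbitrary order [7]. The first-order tensor version [8] fills some of these pieces by an explicit Euler step. Kusch and Sulz [1] construct a second-order tensor version in which all pieces come from the Galerkin solutions, and they propose the same change at first order to improve accuracy and stability [1, Remark 3.9]. No explicit update of the solution then remains, which raises the question of this paper. *If the substeps are solved exactly, are the parallel integrators stable for every step size on dissipative problems?*

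The stability results we know for parallel BUG integrators are conditional. With explicit Euler substeps, the matrix integrator inherits the step size restriction of the full problem [5, Section 5.1]. An implicit-explicit version for thermal radiative transfer is energy stable under a CFL condition [9]. The norm estimate in [6] and the error bounds in [1, 7] have constants that depend on the Lipschitz constant of $F$. For the stability of other low-rank integrators, see [10, 11].

Our main test problem is $F(Y)=-HY$ with a linear operator $H=H^*\ge0$. For matrices, the answer is yes (Theorem 3.1), and with implicit Euler substeps it extends to nonlinear and sectorial problems (Theorem 3.4). For tensors of order three and higher, the answer is no on every tree (Theorems 4.1 and 5.1). The numerical solution can grow exponentially although the exact solution has low rank and nothing is truncated. We also show that Kronecker sums, such as the discrete Laplacian, are stable in the Tucker format (Theorem 4.6), and we give a remedy for general problems and trees (Theorem 5.3).

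Section 2 recalls the integrators. Section 3 treats matrices and Section 4 treats Tucker tensors. Section 5 extends the instability to tree tensor networks and presents the remedy.

## 2 Recap: The parallel basis-update & Galerkin integrators

We describe one step from $Y^0$ at time $t_0$ to $t_1=t_0+h$. Matrices and tensors carry the Frobenius norm. For a subspace $\mathcal W$, let $P_{\mathcal W}$ be the orthogonal projector onto it. If $Y^0\in\mathcal W$, the *substep in $\mathcal W$* integrates

$$
\dot Y=P_{\mathcal W}F(t,Y),\qquad Y(t_0)=Y^0,
$$

up to $t_1$. For $F(Y)=-HY$, the result is $R(hH_{\mathcal W})Y^0$, where $H_{\mathcal W}=P_{\mathcal W}H|_{\mathcal W}$ is the compression of $H$. Here $R(x)=e^{-x}$ for exact substeps. For a Runge–Kutta step, $R(x)$ is the stability function evaluated at $-x$.

**Matrices.** Choose $\mathbf U,\mathbf V$ with orthonormal columns such that $Y^0=\mathbf U\mathbf U^*Y^0\mathbf V\mathbf V^*$. Compute in parallel the results $Y_K,Y_L,Y_S$ of the substeps in

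$$
\mathcal W_K=\{\mathbf K\mathbf V^*\},\qquad \mathcal W_L=\{\mathbf U\mathbf L^*\},\qquad \mathcal W_S=\{\mathbf U\mathbf S\mathbf V^*\}=\mathcal W_K\cap\mathcal W_L .
$$

With $P=P_{\mathcal W_S}$, the augmented solution is the orthogonal sum

$$
\widehat Y^1=Y_S+(I-P)Y_K+(I-P)Y_L. \tag{2}
$$

The parallel integrators of [5], [6, Variant 2] and [7] all have this form. They differ in the choice of $\mathbf U$ and $\mathbf V$.

**Tensors.** Let $\bar\tau$ be a tree with leaves $1,\dots,d$ in which every inner node $\tau=(\tau_1,\dots,\tau_m)$ has $m\ge2$ direct subtrees. The Tucker format is $\bar\tau=(1,\dots,d)$. A proper subtree $\tau<\bar\tau$ splits the modes into those inside and those outside $\tau$. For this splitting, let $\operatorname{col}_\tau Z$ and $\operatorname{row}_\tau Z$ be the smallest spaces with $Z\in\operatorname{col}_\tau Z\otimes\operatorname{row}_\tau Z$.

The integrator uses spaces $\mathcal U_\tau\supset\mathcal U_\tau^0:=\operatorname{col}_\tau Y^0$ and $\mathcal V_\tau\supset\mathcal V_\tau^0:=\operatorname{row}_\tau Y^0$. Put $\mathcal V_{\bar\tau}=\mathbb C$, put $\mathcal X_\ell=\mathbb C^{n_\ell}$ at the leaves, and at inner nodes put

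$$
\mathcal X_\tau=\bigotimes_i\mathcal U_{\tau_i},\qquad \mathcal Z_{\tau_i}=\mathcal V_\tau\otimes\bigotimes_{j\ne i}\mathcal U_{\tau_j}.
$$

One step reads:

1. **Pre-augment.** The first-order integrator takes $\mathcal U_\tau=\mathcal U^0_\tau$ and $\mathcal V_\tau=\mathcal V^0_\tau$. With $F^0=F(t_0,Y^0)$, the second-order integrator takes
$$
\mathcal U_\tau=\mathcal U_\tau^0+\operatorname{col}_\tau\big(P_{\mathcal X_\tau\otimes\mathcal V_\tau^0}F^0\big),\qquad
\mathcal V_\tau=\mathcal V_\tau^0+\operatorname{row}_\tau\big(P_{\mathcal U_\tau^0\otimes\mathcal Z_\tau}F^0\big). \tag{3}
$$
The $\mathcal U_\tau$ are computed from the leaves to the root, and then the $\mathcal V_\tau$ from the root to the leaves. Rank-deficient bases are not padded with arbitrary vectors.

2. **Integrate in parallel.** For every $\tau\le\bar\tau$, compute the result $Y_\tau$ of the substep in $\mathcal W_\tau=\mathcal X_\tau\otimes\mathcal V_\tau$.

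3. **Augment.** With $P_\tau=P_{\mathcal U_\tau}\otimes I$, set
$$
\widehat Y^1=Y_{\bar\tau}+\sum_{\tau<\bar\tau}(I-P_\tau)Y_\tau. \tag{4}
$$

4. **Truncate** $\widehat Y^1$ with tolerance $\vartheta$ to obtain $Y^1$.

The terms in (4) are mutually orthogonal, because $P_\tau$ is the identity on $\mathcal W_\sigma$ unless $\sigma\le\tau$. For matrices and tensors, we use two properties of the SVD-based truncation. It does not increase the norm. It leaves $\widehat Y^1$ unchanged if $\vartheta$ is smaller than all nonzero singular values of its matricizations.

**Remark 2.1.** For Tucker tensors, (3) and (4) are the algorithm of [1, Section 3.1]. For deeper trees, [1, Section 5.1.4] forms the block $\widetilde C^1_\tau$ of an inner node from $\bar C_\tau(t_1)$. Formula (4) forms it from the augmented tensor $\widehat{\bar C}_\tau$, which we take to be intended. To see why, consider the tree $((1,2),3)$, a rank-one $Y^0$, and a linear $F$ acting on mode 1 only. The literal formula then discards the update of leaf 1, and the local error is generically of order $h^2$.

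## 3 Stability of the parallel matrix integrator

By (2), a step is stable if the squared norm lost in the S-step covers the squared norms of the two added blocks. We show that each block uses at most half of this loss.

### 3.1 Self-adjoint problems

We assume that, for all $x\ge0$,

$$
R(x)\ge\frac{2-x}{2+x},\qquad R(x)\ge-\frac{\sqrt2-1}{2},\qquad R(x)^2\le\frac1{1+2x}. \tag{5}
$$

**Theorem 3.1.** *Let $F(Y)=-HY$, where $H=H^*\ge0$ is a linear operator on the space of matrices. Let the three substeps use the same function $R$, satisfying (5). Then, for every $h>0$, every $Y^0$ and every admissible $\mathbf U,\mathbf V$, the step (2) satisfies*

$$
\|Y^1\|\le\|\widehat Y^1\|\le\|Y^0\|.
$$

*Condition (5) holds for exact substeps, implicit Euler, the two-stage SDIRK method with $\gamma=1-1/\sqrt2$, and the two-stage Radau IIA method.*

The proof rests on a bound for the part of $R(G)y$ that leaves a subspace, in terms of the compression of $G$ to that subspace alone.

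**Lemma 3.2.** *Let $G=G^*\ge0$ act on a finite-dimensional space $\mathcal W$. Let $P$ be the orthogonal projector onto $\mathcal W_0\subset\mathcal W$, and let $G_0$ be the compression of $G$ to $\mathcal W_0$. Let $\varphi=1-R$ be real with $\varphi(0)=0$. Suppose that, for some $a>0$ and $b,c\in\mathbb R$,*

$$
(\varphi(x)-b)^2+a\,\frac{\varphi(x)^2}{x}\le c\qquad(x\ge0), \tag{6}
$$

*where the quotient is read as $0$ at $x=0$. Then*

$$
\|(I-P)R(G)y\|^2\le c\,\langle y,G_0(aI+G_0)^{-1}y\rangle\qquad(y\in\mathcal W_0).
$$

*Proof.* We split $y$ as in the $K$-functional of interpolation theory. The vector $v=a(aI+G_0)^{-1}y\in\mathcal W_0$ satisfies

$$
\|y-v\|^2+a^{-1}\|G^{1/2}v\|^2=\|y-v\|^2+a^{-1}\langle v,G_0v\rangle=\langle y,G_0(aI+G_0)^{-1}y\rangle .
$$

Let $w\perp\mathcal W_0$ be a unit vector and put $\psi(x)=\varphi(x)/\sqrt x$, with $\psi(0)=0$. Since $w$ is orthogonal to $y$ and $v$,

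$$
-\langle w,R(G)y\rangle=\langle w,\varphi(G)y\rangle=\langle(\varphi(G)-bI)w,\,y-v\rangle+\langle\psi(G)w,\,G^{1/2}v\rangle .
$$

The Cauchy–Schwarz inequality gives

$$
|\langle w,R(G)y\rangle|^2\le\Big(\|(\varphi(G)-bI)w\|^2+a\|\psi(G)w\|^2\Big)\Big(\|y-v\|^2+a^{-1}\|G^{1/2}v\|^2\Big).
$$

By (6) and the spectral theorem, the first factor is at most $c$. Taking the supremum over $w$ proves the claim. ∎

*Proof of Theorem 3.1.* By (5), we have $0\le\varphi\le(1+\sqrt2)/2$ and $2\varphi\le x(2-\varphi)$. Hence

$$
\Big(\varphi-\frac1{\sqrt2}\Big)^2+\frac{\varphi^2}{2x}\le\Big(\varphi-\frac1{\sqrt2}\Big)^2+\frac{\varphi(2-\varphi)}4 .
$$

The right-hand side is convex in $\varphi$. It equals $1/2$ at $\varphi=0$ and is at most $1/4+1/4$ at $\varphi=(1+\sqrt2)/2$. So (6) holds with $a=c=1/2$, and Lemma 3.2 yields

$$
\|(I-P)R(G)y\|^2\le\langle y,G_0(I+2G_0)^{-1}y\rangle. \tag{7}
$$

We apply (7) to $G=hH_{\mathcal W_K}$ and to $G=hH_{\mathcal W_L}$. Both have the same compression $G_0=hH_{\mathcal W_S}$ to $\mathcal W_S$. By (2) and the last condition in (5),

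$$
\|\widehat Y^1\|^2\le\big\langle Y^0,\big(R(G_0)^2+2G_0(I+2G_0)^{-1}\big)Y^0\big\rangle\le\|Y^0\|^2 .
$$

It remains to check (5). For exact substeps and implicit Euler, $R$ is positive and

$$
\frac{2-x}{2+x}\le e^{-x}\le\frac1{1+x}\le\frac1{\sqrt{1+2x}} .
$$

For the other two methods, write $R=N/M$. The last three rows of the table give the three conditions in (5).

| | SDIRK | Radau IIA |
|---|---|---|
| $N$ | $1-\sqrt2\gamma x$ | $6-2x$ |
| $M$ | $(1+\gamma x)^2$ | $6+4x+x^2$ |
| $(2+x)N-(2-x)M$ | $\gamma^2x^3$ | $x^3$ |
| $2N+(\sqrt2-1)M$ | $(\sqrt2-1)(\gamma x-\sqrt2-1)^2$ | $\ge\frac25(x^2-6x+36)$ |
| $M^2-(1+2x)N^2$ | $x^2(\sqrt2-\gamma^2x)^2$ | $x^4+72x^2$ |

All entries in these three rows are nonnegative for $x\ge0$. ∎

**Remark 3.3.** A-stability of the substep method is not sufficient. Consider the $\theta$-method with $0<\theta\le1$, for which $\varphi=x/(1+\theta x)$. Then (6) holds with equality for $a=1/\theta$, $b=1/(2\theta)$ and $c=b^2$. The proof above gives stability if $(1-\varphi)^2+\varphi/(2\theta)\le1$ on $[0,1/\theta]$, that is, if $\theta\ge3/4$.

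This threshold is sharp for the first-order integrator. Take $2\times2$ matrices, $Y^0=e_1e_1^\top$ and $\langle Z,HZ\rangle=|Z_{11}+Z_{12}+Z_{21}|^2$. As $h\to\infty$, we get $\|\widehat Y^1\|^2\to(1-1/\theta)^2+1/(2\theta^2)$. This exceeds $1$ for $\theta<3/4$ and equals $3$ for the trapezoidal rule.

### 3.2 Nonlinear and sectorial problems

We say that a linear operator $H$ has *sector angle* at most $\alpha\in(0,\pi/2)$ if $|\operatorname{Im}\langle Z,HZ\rangle|\le\tan\alpha\,\operatorname{Re}\langle Z,HZ\rangle$ for all complex $Z$.

**Theorem 3.4.** *Let the three substeps in (2) be implicit Euler steps. Suppose that $F=F(t_1,\cdot)$ satisfies*

$$
\operatorname{Re}\langle F(Z),Z-X\rangle+\operatorname{Re}\langle F(X),X\rangle\le\beta\qquad\text{for all }X,Z. \tag{8}
$$

*Then, for every $h>0$ and every admissible $\mathbf U,\mathbf V$,*

$$
\|Y^1\|^2\le\|Y^0\|^2-\tfrac12\|Y^0-Y_S\|^2+2h\beta .
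$$

*Condition (8) holds in the following cases.*

1. *$F=-\nabla E$, with $E$ convex, differentiable and bounded below, and $\beta=E(0)-\inf E$.*
2. *$F(Y)=-HY$, with $H$ of sector angle at most $\pi/3$, and $\beta=0$.*

*For every $\alpha\in(\pi/3,\pi/2)$, there is an operator of sector angle at most $\alpha$ for which a step of the first-order integrator increases the norm before truncation.*

Setting $X=Z$ in (8) shows that the exact flow of an autonomous problem obeys the bound $\|A(t_1)\|^2\le\|A(t_0)\|^2+2h\beta$. The integrator therefore reproduces this bound with the same constant.

*Proof.* Let $Z$ be $Y_K$ or $Y_L$. We test its implicit Euler equation with $Y_S-Z$, apply (8) with $X=Y_S$, and test the equation of $Y_S$ with $Y_S$. This gives

$$
\operatorname{Re}\langle Y^0-Z,Y_S-Z\rangle=h\operatorname{Re}\langle F(Z),Z-Y_S\rangle\le h\beta+\operatorname{Re}\langle Y^0-Y_S,Y_S\rangle .
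$$

Since $\frac12(Y^0+Y_S)\in\mathcal W_S$,

$$
\|(I-P)Z\|^2\le\big\|Z-\tfrac12(Y^0+Y_S)\big\|^2=\operatorname{Re}\langle Y^0-Z,Y_S-Z\rangle+\tfrac14\|Y^0-Y_S\|^2 .
$$

Adding the two blocks to $\|Y_S\|^2$, we obtain

$$
\|\widehat Y^1\|^2\le\|Y_S\|^2+2\operatorname{Re}\langle Y^0-Y_S,Y_S\rangle+\tfrac12\|Y^0-Y_S\|^2+2h\beta ,
$$

which is the stated bound.

In case 1, convexity bounds the left-hand side of (8) by $(E(X)-E(Z))+(E(0)-E(X))\le\beta$.

In case 2, let $H_s\ge0$ be the Hermitian part of $H$. Then $H=H_s^{1/2}(I+iT)H_s^{1/2}$ with a Hermitian $T$ of operator norm at most $\sqrt3$, so $I+iT$ has operator norm at most $2$. The left-hand side of (8) is therefore at most $-\big(\|H_s^{1/2}Z\|-\|H_s^{1/2}X\|\big)^2\le0$.

For sharpness, take $2\times2$ matrices, $Y^0=e_1e_1^\top$, $h=1$ and $H=B^*\mathbf CB$, where

$$
BZ=\epsilon Z_{11}\binom10+(Z_{12}+Z_{21})\binom{\cos\alpha}{\sin\alpha},\qquad
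\mathbf C=\begin{pmatrix}1&-\tan\alpha\\ \tan\alpha&1\end{pmatrix}.
$$

The matrix $\mathbf C$, and hence $H$, has sector angle at most $\alpha$. The S-step gives the coefficient $(1+\epsilon^2)^{-1}$. The K- and L-steps both solve

$$
\begin{pmatrix}1+\epsilon^2&\epsilon\cos2\alpha/\cos\alpha\\ \epsilon/\cos\alpha&2\end{pmatrix}k=\binom10,
\qquad\text{so}\qquad k_2=-\frac{\epsilon}{2\cos\alpha}+O(\epsilon^3).
$$

Thus $\|\widehat Y^1\|^2=1+\epsilon^2\big(\frac1{2\cos^2\alpha}-2\big)+O(\epsilon^4)$, which exceeds $1$ for small $\epsilon\ne0$ if $\alpha>\pi/3$. ∎

**Remark 3.5.** If $F(0)=0$ and $\beta=0$, then (8) is 3-cyclic monotonicity of $-F$ with one point fixed at the origin. The connection between this property and the angle $\pi/3$ is classical [12].

## 4 Stability of the parallel Tucker tensor integrator

Both proofs above use that the space of the S-step lies in the space of the K-step. For $d\ge3$, the core space $\bigotimes_j\mathcal U_j$ is in general not contained in $\mathbb C^{n_i}\otimes\mathcal V_i$. The core can then relax a stiff constraint in directions that the leaves cannot use. Each leaf relaxes the same constraint again, and the sum overshoots, as in an undamped Jacobi iteration.

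### 4.1 Exponential growth

**Theorem 4.1.** *There is a real symmetric operator $H\ge0$ on $9\times9\times10$ tensors with the following property. Let $F(Y)=-HY$, and let $R:[0,\infty)\to\mathbb R$ be continuous with $R(0)=1$ and $R(x)\to0$ as $x\to\infty$. Then there is $h_0$ such that, for every $h\ge h_0$, each of the first- and second-order parallel Tucker integrators has an initial value $Y^0\ne0$ with*

$$
\|Y^n\|=g^n\|Y^0\|\quad\text{for all }n\ge0,\qquad\text{where }g\ge1.07 .
$$

*This holds for every tolerance $\vartheta$ below the nonzero singular values of the matricizations of $Y^0$. All $Y^n$ have multilinear rank $(7,7,10)$, and the exact solution has at most this rank.*

The assumption on $R$ covers exact substeps and all L-stable methods. The proof has three parts.

- Lemma 4.2 identifies a family of tensors, described by two vectors in $\mathbb R^3$, that the integrators preserve.
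- Lemma 4.3 computes the step on this family in the limit $h\to\infty$.
- Lemma 4.4 finds an expanding self-similar orbit of a limiting map. A fixed-point argument then carries it over to finite $h$.

We begin with the construction. For $x=(a,b,c)\in\mathbb R^3$, let

$$
\Gamma(x)=\frac12\begin{pmatrix}0&-a&-b&-c\\ a&0&-c&b\\ b&c&0&-a\\ c&-b&a&0\end{pmatrix},
\qquad\text{so that}\qquad\Gamma(x)^\top\Gamma(x)=\tfrac14|x|^2I .
$$

Thus $\Gamma$ is an isometry, and $\Gamma(x)$ is invertible for $x\ne0$. Let $J(x_1,x_2,x_3,x_4)$ be the block-diagonal tensor with blocks

$$
x_1\in\mathbb R^{3\times1\times1},\quad x_2\in\mathbb R^{1\times3\times1},\quad\Gamma(x_3)\in\mathbb R^{1\times4\times4},\quad\Gamma(x_4)\in\mathbb R^{4\times1\times4}.
$$

Then $J:(\mathbb R^3)^4\to\mathbb R^{9\times9\times10}$ is a linear isometry. Let $\mathbf D=\operatorname{diag}(1,1,\lambda^{-2})$, with a small $\lambda>0$ to be fixed below. Define the symmetric operator $G\ge0$ on $(\mathbb R^3)^4$ by

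$$
\langle x,Gx\rangle=\sum_{j=3,4}\langle\rho_j,\mathbf D\rho_j\rangle,\qquad\rho_j=\tfrac12(x_1+x_2)-x_j,
$$

and set $H=JGJ^*$. All data are real, so we work over $\mathbb R$. We consider $Y^0=Jy$ with $y=(p,p,q,q)$ and $p,q\ne0$. Then

$$
Gy=(z,z,-z,-z),\qquad z=\mathbf D(p-q).
$$

For the first-order integrator, put $\mathcal P=\operatorname{span}(p)$ and $\mathcal Q=\operatorname{span}(q)$. For the second-order integrator, put $\mathcal P=\operatorname{span}(p,z)$ and $\mathcal Q=\operatorname{span}(q,z)$. The purpose of $\mathbf D$ is to turn $z$ away from the plane of $p$ and $q$, so that the pre-augmentation does not prevent the overshoot. Finally, let

$$
\mathcal M_0=\mathcal P\times\mathcal P\times\mathbb R^3\times\mathbb R^3,\qquad
\mathcal M_1=\mathbb R^3\times\mathcal P\times\mathcal Q\times\mathbb R^3 .
$$

**Lemma 4.2.** *Let $x^{(k)}=R(hG_{\mathcal M_k})y$ for $k=0,1$. Then $\widehat Y^1=J(p^1,p^1,q^1,q^1)$ with*

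$$
p^1=x^{(0)}_1+(I-P_{\mathcal P})x^{(1)}_1,\qquad q^1=x^{(0)}_3. \tag{9}
$$

*Proof.* Column and row spaces of block-diagonal tensors are direct sums over the four blocks. Writing $*$ for the full space of a block, we claim that

$$
\begin{aligned}
\mathcal U_1&=(\mathcal P,*,*,*), &\mathcal V_1&=(*,\mathcal P,\Gamma(\mathcal Q),*),\\
\mathcal U_2&=(*,\mathcal P,*,*), &\mathcal V_2&=(\mathcal P,*,*,\Gamma(\mathcal Q)),\\
\mathcal U_3&=(*,*,*,*), &\mathcal V_3&=(\mathcal P,\mathcal P,*,*).
\end{aligned} \tag{10}
$$

At first order, this follows from the invertibility of $\Gamma(q)$. In particular, in every block one of $\mathcal U^0_\tau$ and $\mathcal V^0_\tau$ is full.

At second order, it suffices to show that (3) adds exactly $\operatorname{col}_\tau F^0$ and $\operatorname{row}_\tau F^0$. By induction from the leaves, $\mathcal X_\tau$ contains $\operatorname{col}_\tau F^0$. The first projection in (3) therefore leaves unchanged those blocks of $F^0$ in which $\mathcal V^0_\tau$ is full. In the remaining blocks, $\mathcal U^0_\tau$ is already full. Hence $\mathcal U_\tau=\mathcal U^0_\tau+\operatorname{col}_\tau F^0$. By induction from the root, $\mathcal Z_\tau$ contains $\operatorname{row}_\tau F^0$, and the same argument gives $\mathcal V_\tau=\mathcal V^0_\tau+\operatorname{row}_\tau F^0$. This proves (10).

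Each $\mathcal W_\tau$ is the orthogonal sum of its intersections with the $4^3$ blocks of the tensor space. Reading off the diagonal blocks from (10), we find

$$
P_{\mathcal W_{\bar\tau}}J=JP_{\mathcal M_0},\qquad P_{\mathcal W_1}J=JP_{\mathcal M_1}.
$$

Hence $Y_{\bar\tau}=Jx^{(0)}$ and $Y_1=Jx^{(1)}$. The contribution of leaf 1 to (4) is $J(\delta,0,0,0)$ with $\delta=(I-P_{\mathcal P})x^{(1)}_1$.

The exchange $(x_1,x_3)\leftrightarrow(x_2,x_4)$ preserves $G$, $y$ and $\mathcal M_0$, and it maps the substep of leaf 1 to that of leaf 2. So $x^{(0)}_1=x^{(0)}_2$ and $x^{(0)}_3=x^{(0)}_4$, and leaf 2 contributes $J(0,\delta,0,0)$. Leaf 3 contributes nothing, since $P_3=I$. ∎

For nonzero vectors $p,q$, let $q^\perp=q-\langle q,p\rangle p/|p|^2$ and define

$$
T_1(p,q)=\frac{\langle p+q,p\rangle}{2|p|^2}\,p,\qquad
T_2(p,q)=\frac{2\langle p+q,q\rangle}{2|q|^2+|q^\perp|^2}\,q^\perp .
$$

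Let $\Omega$ be the open set of pairs $(p,q)$ for which $\mathcal P$ and $\mathcal Q$ both have dimension one (first order) or both have dimension two (second order).

**Lemma 4.3.** *For fixed $\lambda$, the map (9) is continuous on $\Omega$ and converges locally uniformly as $h\to\infty$. At first order, its limit is*

$$
q^1=T_1(p,q),\qquad p^1-q^1=T_2(p,q). \tag{11}
$$

*At second order, with $p',q'$ the projections of $p,q$ onto $z^\perp$, its limit is*

$$
q^1=T_1(p',q')+\frac{\langle p+q,z\rangle}{2|z|^2}\,z,\qquad p^1-q^1=T_2(p',q'). \tag{12}
$$

*Proof.* The kernel of $G$ is $\mathcal K=\{(s+w,s-w,s,s):s,w\in\mathbb R^3\}$. Such an element lies in $\mathcal M_0$ if and only if $s,w\in\mathcal P$. It lies in $\mathcal M_1$ if and only if $s\in\mathcal Q$ and $s-w\in\mathcal P$.

On $\Omega$, the spaces $\mathcal M_k$ vary continuously, and $\ker G_{\mathcal M_k}=\mathcal M_k\cap\mathcal K$ has constant dimension. Hence (9) is continuous, and the nonzero eigenvalues of $G_{\mathcal M_k}$ are bounded away from zero on compact sets. It follows that $x^{(k)}\to P_{\mathcal M_k\cap\mathcal K}\,y$ locally uniformly.

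With $m=\frac12(p+q)$, the squared distance from $y$ to an element of $\mathcal K$ is

$$
4|s-m|^2+2|w|^2+|p-q|^2 .
$$

On $\mathcal M_0\cap\mathcal K$, the minimizer is $w=0$, $s=P_{\mathcal P}m$. On $\mathcal M_1\cap\mathcal K$, the best $w$ for given $s$ is $(I-P_{\mathcal P})s$. The limit of (9) is therefore

$$
q^1=P_{\mathcal P}m,\qquad p^1-q^1=2(I-P_{\mathcal P})s,
$$

where $s\in\mathcal Q$ minimizes $2|s-m|^2+|(I-P_{\mathcal P})s|^2$.

At first order, $s=\langle p+q,q\rangle q/(2|q|^2+|q^\perp|^2)$, which gives (11). At second order, $\mathcal P=\mathbb Rz\oplus\mathbb Rp'$ and $\mathcal Q=\mathbb Rz\oplus\mathbb Rq'$ are orthogonal sums. Along $z$, both $q^1$ and $s$ agree with $m$. On $z^\perp$, we obtain the first-order problem for $(p',q')$. This gives (12). ∎

The map (9) commutes with positive scalings. It also commutes with every orthogonal matrix that commutes with $\mathbf D$. We remove scalings and orthogonal maps of the first two coordinates by writing

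$$
q=(1,\,0,\,\lambda\kappa),\qquad p=q+(\sigma,\,\zeta,\,\lambda\eta),\qquad\xi=(\sigma,\zeta,\eta,\kappa),\quad\zeta>0. \tag{13}
$$

A bar denotes the first two coordinates of a vector. If $\bar p^1$ and $\bar q^1$ are linearly independent, there is a unique representation

$$
(p^1,q^1)=g\,\big(\mathbf Op(\xi^1),\,\mathbf Oq(\xi^1)\big),\qquad g=|\bar q^1|, \tag{14}
$$

with $\mathbf O$ orthogonal and fixing $e_3$. Both $g$ and $\xi^1$ depend continuously on $(p^1,q^1)$. We call $\xi\mapsto\xi^1$ the *normalized map* and $g$ the *growth factor*.

**Lemma 4.4.** *There is a point $\xi_*$ near which, as $\lambda\to0$, the normalized map of (12) and its growth factor converge uniformly to smooth functions $\Psi$ and $g_0$. These satisfy*

$$
\Psi(\xi_*)=\xi_*,\qquad I-\Psi'(\xi_*)\text{ is invertible},\qquad g_0(\xi_*)=(4/3)^{1/4}.
$$

*The same three properties hold for the normalized map of (11), restricted to the plane $\eta=\kappa=0$.*

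*Proof.* Let $\xi$ range over a compact set with $\zeta,\eta>0$ and $|\sigma|\le\frac12$, and put $\Delta=(\sigma,\zeta)$. Then $z=(\Delta,\eta/\lambda)$, so that

$$
\frac{z}{|z|^2}=\frac\lambda\eta e_3+O(\lambda^2),\qquad
\tfrac12\langle p+q,z\rangle=\tfrac12\langle\bar p+\bar q,\Delta\rangle+\big(\kappa+\tfrac\eta2\big)\eta .
$$

Moreover, $p'=(\bar p,0)+O(\lambda)$ and $q'=(\bar q,0)+O(\lambda)$. Every $v\perp z$ has third coordinate $v_3=-\lambda\langle\bar v,\Delta\rangle/\eta$, and this applies to $T_1(p',q')$ and $T_2(p',q')$.

Write $T_j=T_j(\bar p,\bar q)$, and note that $T_1\perp T_2$. Inserting these relations into (12) and normalizing, we obtain, up to $O(\lambda)$, the growth factor $g_0=|T_1|$ and the map

$$
\Psi(\xi)=\Big(0,\ f,\ \frac k\eta,\ \frac{\kappa+b}{g_0}\Big),
$$

where

$$
f=\frac{|T_2|}{g_0},\qquad k=-\frac{\langle T_2,\Delta\rangle}{g_0},\qquad
b=\frac\eta2+\frac{\langle\frac12(\bar p+\bar q)-T_1,\Delta\rangle}{\eta}.
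$$

The functions $g_0,f,k$ depend only on $(\sigma,\zeta)$, and $b$ does not depend on $\kappa$. Also $k>0$, because $T_2$ is a positive multiple of $\bar q^\perp$ and $\langle\bar q^\perp,\Delta\rangle=-|\bar q^\perp|^2$.

For $\sigma=0$, put $u=\zeta^2/(1+\zeta^2)=|\bar q^\perp|^2$. Then $T_1=(1-u/2)\bar p$ and $T_2=4\bar q^\perp/(2+u)$. Hence

$$
g_0^2=\frac{(1-u/2)^2}{1-u},\qquad f=\zeta\,\chi(u),\qquad\chi(u)=\frac{8(1-u)}{4-u^2}.
$$

The equation $\chi(u)=1$ has the solution $u_*=4-2\sqrt3\in(0,1)$, which determines $\zeta_*$. At this value,

$$
g_0^2=\frac{(\sqrt3-1)^2}{2\sqrt3-3}=\frac2{\sqrt3}.
$$

The choices $\sigma_*=0$, $\eta_*=\sqrt k$ and $\kappa_*=b/(g_0-1)$ complete a fixed point $\xi_*$.

The matrix $\Psi'(\xi_*)$ is lower triangular with diagonal $(0,\partial_\zeta f,-1,1/g_0)$. Since

$$
\chi'(u)=-\frac{8(u^2-2u+4)}{(4-u^2)^2}<0,
$$

we have $\partial_\zeta f=1+\zeta\chi'(u)\,\mathrm du/\mathrm d\zeta<1$ at $\xi_*$. Thus $1$ is not an eigenvalue.

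On the plane $\eta=\kappa=0$, the normalized map of (11) is exactly $(\sigma,\zeta)\mapsto(0,f)$, with growth factor $g_0$. This proves the last claim. ∎

*Proof of Theorem 4.1.* We start with the second-order integrator. Let $\mathbf M=I-\Psi'(\xi_*)$, and let $\mathcal B$ be the closed ball of radius $r$ around $\xi_*$. Since $(4/3)^{1/4}>1.07$, we can choose $r$ so small that, on $\mathcal B$,

$$
g_0>1.07,\qquad\big|\mathbf M^{-1}\big(\Psi(\xi)-\xi_*-\Psi'(\xi_*)(\xi-\xi_*)\big)\big|\le r/2 .
$$

Let $\Psi_{\lambda,h}$ be the normalized map of (9). For small $\lambda$, all pairs (13) with $\xi\in\mathcal B$ lie in $\Omega$. Using Lemma 4.4, we first fix $\lambda$ small, which fixes $H$ independently of $R$. Using Lemma 4.3, we then choose $h_0$ such that, for $h\ge h_0$, the map $\Psi_{\lambda,h}$ is continuous on $\mathcal B$ and satisfies there

$$
g\ge1.07,\qquad|\mathbf M^{-1}(\Psi_{\lambda,h}(\xi)-\Psi(\xi))|\le r/2 .
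$$

The continuous map

$$
\xi\mapsto\xi+\mathbf M^{-1}\big(\Psi_{\lambda,h}(\xi)-\xi\big)=\xi_*+\mathbf M^{-1}\big(\Psi_{\lambda,h}(\xi)-\xi_*-\Psi'(\xi_*)(\xi-\xi_*)\big)
$$

then sends $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point, which is a fixed point of $\Psi_{\lambda,h}$.

At first order, the plane $\eta=\kappa=0$ is invariant, because (9) commutes with the reflection of the third coordinate. The same argument in the variables $(\sigma,\zeta)$ gives a fixed point for the same $H$, after increasing $h_0$.

In both cases, let $(p,q)$ correspond to the fixed point and set $Y^0=J(p,p,q,q)$. By (14) and the symmetries of (9), the iterates are

$$
(p^n,q^n)=g^n(\mathbf O^np,\,\mathbf O^nq).
$$

The nonzero singular values of the matricizations take the values $g^n|p|$, $g^n|q|$ and $g^n|q|/2$. They increase with $n$, so truncation never changes an iterate. Hence $\|Y^n\|=g^n\|Y^0\|$, and the ranks are $(7,7,10)$. The exact solution stays in the range of $J$, so its ranks are at most these. ∎

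**Remark 4.5.** Near each $Y^n$, the range of $J$ lies in the fixed-rank manifold. So $F(Y^n)$ has zero normal component at every step.

For exact substeps, the operator can also be made positive definite. Replace $H$ by $H+\mu I$ with $0<h\mu<\log1.07$. This leaves the spaces (3) unchanged and multiplies each step by $e^{-h\mu}$. The exact solution then tends to zero, while the numerical solution still grows exponentially.

### 4.2 Kronecker sums

The example couples the modes. Without coupling, the Tucker integrator is stable in every dimension.

**Theorem 4.6.** *Let $F(Y)=-\sum_{i=1}^dY\times_i\mathbf H_i$ with $\mathbf H_i=\mathbf H_i^*\ge0$. With exact substeps, the first- and second-order parallel Tucker integrators satisfy, for every $d$ and every $h>0$,*

$$
\|Y^1\|^2\le\tfrac12\|Y^0\|^2+\tfrac12\|Y_{\bar\tau}\|^2\le\|Y^0\|^2 .
$$

*Proof.* Let $G_i$ be the compression of $h\mathbf H_i$ to $\mathcal U_i$. On the core space, the $G_i$ commute, and $Y_{\bar\tau}=e^{-G}Y^0$ with $G=\sum_iG_i$. Let $B_i$ be the compression of $G-G_i$ to $\mathcal V_i\subset\bigotimes_{j\ne i}\mathcal U_j$. Then $Y_i=(e^{-h\mathbf H_i}\otimes e^{-B_i})Y^0$.

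We use (7) as an operator inequality in the first factor and $e^{-2x}\le(1+2x)^{-1}$ in the second. This gives

$$
\|(I-P_i)Y_i\|^2\le\big\langle Y^0,\big(G_i(I+2G_i)^{-1}\otimes(I+2B_i)^{-1}\big)Y^0\big\rangle .
$$

For a positive definite $M$, the inverse of a compression of $M$ is at most the compression of $M^{-1}$. This follows from $\langle v,M^{-1}v\rangle=\max_w\big(2\operatorname{Re}\langle v,w\rangle-\langle w,Mw\rangle\big)$. We may therefore replace $B_i$ by $G-G_i$ in the bound. All operators now commute, and $(I+2G_i)(I+2(G-G_i))\ge I+2G$. Hence

$$
\sum_i\|(I-P_i)Y_i\|^2\le\langle Y^0,G(I+2G)^{-1}Y^0\rangle\le\tfrac12\langle Y^0,(I-e^{-2G})Y^0\rangle=\tfrac12\big(\|Y^0\|^2-\|Y_{\bar\tau}\|^2\big).
$$

The claim follows from the orthogonality of the terms in (4). ∎

We do not know whether Kronecker sums are unconditionally stable on all trees.

## 5 Tree tensor network integrators

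### 5.1 Exponential growth on every tree

**Theorem 5.1.** *On every tree with at least three leaves, there are mode sizes and a real symmetric $H\ge0$ for which the growth statement of Theorem 4.1 holds for the first- and second-order integrators (4), under the same assumptions on $R$ and $\vartheta$. All tree ranks are at most $10$.*

*Proof.* Choose a direct subtree of the root with the fewest leaves. Label one of its leaves 3, and label two leaves outside it 1 and 2. Use the example of Section 4.1 in these three modes, and append to $J$ a fixed unit vector in every other mode.

Among the three labelled leaves, a proper subtree contains one of the sets $\emptyset$, $\{1\}$, $\{2\}$, $\{3\}$, $\{1,2\}$. The induction in the proof of Lemma 4.2 applies unchanged. Up to the appended unit vectors, it gives the spaces (10) for the singletons. For $\{1,2\}$, it gives $\mathcal U_\tau=\mathcal V_3$ and $\mathcal V_\tau=\mathcal U_3$.

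The root space is $\mathcal U_1\otimes\mathcal U_2\otimes\mathcal U_3$ or $\mathcal V_3\otimes\mathcal U_3$. Both have diagonal blocks $(\mathcal P,\mathcal P,*,*)$. So the root and the leaves 1 and 2 contribute to (4) as before. All other contributions vanish:

- At leaf 3, we have $P_3=I$.
- At an unlabelled leaf, $Y_\ell$ keeps the appended unit vector as a factor, because $H$ maps into such tensors.
- If the leaves 1 and 2 first meet at a node $\tau<\bar\tau$, then $\mathcal W_\tau=\mathcal U_1\otimes\mathcal U_2\otimes\mathcal U_3$. So $Y_\tau=Y_{\bar\tau}$, which is fixed by $P_\tau$.
- At every other inner node $\tau<\bar\tau$, we have $\mathcal X_\tau=\mathcal U_\tau$.

The step is therefore again (9), and the proof of Theorem 4.1 applies. ∎

**Remark 5.2.** A step size restriction excludes the growth. Let $H=H^*\ge0$ have largest eigenvalue $\Lambda$, let $R$ satisfy (5), and let $N\ge2$ be the number of proper subtrees. Since $0\le1-R(x)\le x$, each of the $N$ added terms in (4) has squared norm at most $h^2\Lambda\langle Y^0,HY^0\rangle$. The root loses at least $2h\langle Y^0,HY^0\rangle/(1+2h\Lambda)$. So the norm does not increase if $h\Lambda\le1/N$.

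### 5.2 A stabilized parallel integrator

The augmented integrator of [1] obtains its structure-preserving properties from a sequence of Galerkin steps with bases of rank up to four times the original rank. For the parallel integrator, a single step of dimension at most two is enough. We insert the following between augmentation and truncation.

**Final Galerkin step.** Let $\mathcal S=\operatorname{span}\{Y^0,\widehat Y^1\}$. Solve $\dot Z=P_{\mathcal S}F(t,Z)$ with $Z(t_0)=Y^0$ exactly, and replace $\widehat Y^1$ by $Z^1=Z(t_1)$.

Both $Y^0$ and $\widehat Y^1$ lie in the span of the augmented bases, so only the root tensor changes. For autonomous linear problems, the step needs four contractions and one $2\times2$ matrix exponential. It is similar in spirit to relaxation Runge–Kutta methods [14]. The error argument below is that of [13, Theorem 2] and [1, Theorem 4.1], applied to a much smaller space.

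**Theorem 5.3.** *On every tree and for every $h>0$, the following hold.*

1. *If $\operatorname{Re}\langle Y,F(t,Y)\rangle\le0$ for all $t$ and $Y$, then $\|Y^1\|\le\|Z^1\|\le\|Y^0\|$.*
2. *If $F(Y)=-iHY$ with $H=H^*$, then $Z^1$ has the same norm and energy $\langle Y,HY\rangle$ as $Y^0$. If $F=-\nabla E$, then $E(Z^1)\le E(Y^0)$.*
3. *Let $F$ be Lipschitz in $Y$ with constant $L$. Let $A$ solve (1) with $A(t_0)=Y^0$ and $\|\ddot A\|\le M$ on $[t_0,t_1]$. Then*
$$
\|Z^1-A(t_1)\|\le e^{Lh}\|\widehat Y^1-A(t_1)\|+\tfrac18Mh^2(e^{Lh}-1).
$$

The last term is $O(h^3)$ and does not involve singular values. A robust local error bound of order at most three for the parallel step therefore carries over.

*Proof.* Since $Z\in\mathcal S$, we have $\frac{\mathrm d}{\mathrm dt}\|Z\|^2=2\operatorname{Re}\langle Z,F(t,Z)\rangle$. This proves 1. For the Schrödinger equation, $Z^1=e^{-ihH_{\mathcal S}}Y^0$. For gradient flows, $\frac{\mathrm d}{\mathrm dt}E(Z)=-\|P_{\mathcal S}\nabla E(Z)\|^2$. This proves 2.

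For 3, let $\varepsilon=\|\widehat Y^1-A(t_1)\|$ and $\rho(t)=(I-P_{\mathcal S})A(t)$. Then $\rho(t_0)=0$, $\|\rho(t_1)\|\le\varepsilon$ and $\|\ddot\rho\|\le M$. Linear interpolation gives $\|\rho(t)\|\le\varepsilon+Mh^2/8$ on $[t_0,t_1]$.

The difference $W=Z-P_{\mathcal S}A$ satisfies $W(t_0)=0$ and $\|\dot W\|\le L(\|W\|+\|\rho\|)$. By Gronwall's inequality,

$$
\|W(t_1)\|\le(e^{Lh}-1)\big(\varepsilon+Mh^2/8\big).
$$

Adding $\|\rho(t_1)\|\le\varepsilon$ completes the proof. ∎

The stability in part 1 is uniform in the stiffness. The error bound in part 3 depends on $L$, as do the bounds in [1], and we make no claim of stiffness-independent accuracy.

## References

[1] J. Kusch, D. Sulz. Robust second-order time integration of tree tensor networks. arXiv:2610.11747 (2026).

[2] O. Koch, C. Lubich. Dynamical low-rank approximation. *SIAM J. Matrix Anal. Appl.* 29 (2007).

[3] G. Ceruti, J. Kusch, C. Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. *BIT* 62 (2022).

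[4] G. Ceruti, C. Lubich, D. Sulz. Rank-adaptive time integration of tree tensor networks. *SIAM J. Numer. Anal.* 61 (2023).

[5] G. Ceruti, J. Kusch, C. Lubich. A parallel rank-adaptive integrator for dynamical low-rank approximation. *SIAM J. Sci. Comput.* 46 (2024); arXiv:2304.05660.

[6] J. Kusch. Second-order robust parallel integrators for dynamical low-rank approximation. *BIT* 65 (2025); arXiv:2403.02834.

[7] C. D. Hauck, J. Kusch, S. Schotthöfer. High-order robust basis-update & Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749 (2026).

[8] G. Ceruti, J. Kusch, C. Lubich, D. Sulz. A parallel basis update and Galerkin integrator for tree tensor networks. arXiv:2412.00858 (2024).

[9] C. Patwardhan, J. Kusch. A parallel, energy-stable low-rank integrator for nonlinear multi-scale thermal radiative transfer. arXiv:2502.20883 (2025).

[10] Y. Kazashi, F. Nobile, E. Vidličková. Stability properties of a projector-splitting scheme for dynamical low rank approximation of random parabolic equations. *Numer. Math.* 149 (2021).

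[11] J. Kusch, L. Einkemmer, G. Ceruti. On the stability of robust dynamical low-rank approximations for hyperbolic problems. *SIAM J. Sci. Comput.* 45 (2023).

[12] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, Part 1 (1970).

[13] G. Ceruti, L. Einkemmer, J. Kusch, C. Lubich. A robust second-order low-rank BUG integrator based on the midpoint rule. *BIT* 64 (2024).

[14] D. I. Ketcheson. Relaxation Runge–Kutta methods: conservation and stability for inner-product norms. *SIAM J. Numer. Anal.* 57 (2019).
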